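# A Compactness Proof of the Parisi Solution of a Mismatched Inference Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the variational formula of Camilli, Contucci and Mingione for the Sherrington–Kirkpatrick model with a finite-rank Hopfield interaction. It linearizes the interaction at any point in the support of a limiting law of the magnetization, and it needs two moments of the patterns instead of four.

**Keywords:** spin glasses; Parisi formula; Mattis magnetization; mismatched inference

## 1. Introduction

The pressure of the Sherrington–Kirkpatrick (SK) model [1] is given by Parisi's formula [2], proved by Guerra [3] and Talagrand [4]. The same structure appears in high-dimensional inference when the statistician works with a wrong model of the signal. Camilli, Contucci and Mingione [5], extending their rank-one result [6], studied one such problem, which amounts to an SK model with finitely many Hopfield patterns. They showed that its limiting pressure is a finite-dimensional supremum of Parisi formulas.

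Their proof uses adaptive interpolation [7]. The remainder is a variance of the Mattis magnetization, which must therefore be made to concentrate. This takes a perturbation of the Hamiltonian, a system of ODEs, a Jacobian estimate, and bounds on thermal and disorder fluctuations.

Other methods are known for related models. W.-K. Chen [8] treated one constant pattern by summing over the $N+1$ values of the magnetization, with concentration and convergence estimates uniform over those values. Constrained free energies are used in [9], and Hamilton–Jacobi equations in [10]. The simplest approach to random patterns that we know is that of H.-B. Chen and Issa [11]. It covers bounded patterns and any continuous function of the magnetization. They prove from the Parisi functional that the limiting pressure is differentiable in the field, and then apply the Gärtner–Ellis theorem and Varadhan's lemma.

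In this work, we prove the theorem of [5] from one observation. The exact cost of linearizing the Hopfield term at a point $x$ vanishes as soon as every neighborhood of $x$ keeps *some* positive Gibbs probability, and such a point exists by compactness. No interpolation, discretization, concentration of the magnetization, differentiability of the limit or large deviation theorem is needed. Unbounded patterns are allowed. The only spin glass input is the Parisi formula, which is the case of zero Hopfield coupling and is also an input in [5].

The individual tools are classical. Completing the square to get the lower bound belongs to the approximating Hamiltonian method [12] and is also done in [8]. Fixing the disorder by means of rational fields, as in our Lemma 1, is done in ([11], Lemma 3.1). Our upper bound is an elementary relative of the fact that limiting laws are carried by the zeros of a rate function [13]. We are not aware of an earlier proof of the formula along these lines.

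Section 2 states the Parisi formula, and Section 3 recalls the inference problem. Section 4 contains the theorem and its complete proof. Section 5 discusses the scope of the argument.

## 2. The SK Model

Let $(z_{ij})_{i,j\ge1}$ be i.i.d. standard Gaussian variables. For $\sigma\in\{-1,1\}^N$, set

$$
H_N^{SK}(\sigma)=-\frac1{\sqrt{2N}}\sum_{i,j\le N}z_{ij}\sigma_i\sigma_j. \tag{1}
$$

Given $\beta\ge0$ and i.i.d. copies $(h_i)_{i\ge1}$ of a random variable $h$, independent of the couplings, the pressure is

$$
p_N^{SK}(\beta,h)=\frac1N\log\sum_\sigma\exp\Big(-\beta H_N^{SK}(\sigma)+\sum_{i\le N}h_i\sigma_i\Big). \tag{2}
$$

For a probability measure $\chi$ on $[0,1]$, the Parisi functional is

$$
\mathcal P(\chi;\beta,t)=\log2+\Phi_\chi(0,t)-\frac{\beta^2}2\int_0^1q\,\chi([0,q])\,dq,\qquad t\in\mathbb R, \tag{3}
$$

where $\Phi_\chi$ solves

$$
\partial_s\Phi_\chi=-\frac{\beta^2}2\Big(\partial_t^2\Phi_\chi+\chi([0,s])(\partial_t\Phi_\chi)^2\Big),\qquad \Phi_\chi(1,t)=\log\cosh t .
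$$

**Theorem 1** (Parisi formula [3,4]; see also [14], Chapter 14). *If $\mathbb E|h|<\infty$, then almost surely*

$$
\lim_{N\to\infty}p_N^{SK}(\beta,h)=\lim_{N\to\infty}\mathbb E\,p_N^{SK}(\beta,h)=\inf_\chi\mathbb E\,\mathcal P(\chi;\beta,h). \tag{4}
$$

This is the classical result recalled in ([5], Section 2). For completeness, we note that it follows from its most basic form, the convergence of expectations for bounded fields.

If $|h|\le b$, the pressure (2) is $\beta/\sqrt{2N}$-Lipschitz in the couplings and changes by at most $2b/N$ when one field changes. Gaussian concentration, the bounded differences inequality and Borel–Cantelli then give almost sure convergence. For integrable $h$, replacing $h$ by $h\mathbf 1_{|h|\le b}$ changes (2) by at most $N^{-1}\sum_{i\le N}|h_i|\mathbf 1_{|h_i|>b}$. It changes the infimum in (4) by at most $\mathbb E|h|\mathbf 1_{|h|>b}$, since $|\partial_t\Phi_\chi|\le1$ [15]. One concludes by the law of large numbers, letting $b\to\infty$.

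## 3. Mismatched Inference and Statistical Physics

Suppose that vectors $\xi_1,\dots,\xi_N\in\mathbb R^M$ are observed through

$$
Y_{ij}=\sqrt{\frac{\mu}{2N}}\;\xi_i\cdot\xi_j+z_{ij}. \tag{5}
$$

A statistician who believes that the signal consists of $N$ independent uniform signs gives a candidate $\sigma$ a posterior weight proportional to

$$
\exp\Big(\sqrt{\frac\mu{2N}}\sum_{i,j\le N}Y_{ij}\sigma_i\sigma_j\Big)
=\exp\Big(-\sqrt\mu\,H_N^{SK}(\sigma)+\frac{\mu}{2N}\Big|\sum_{i\le N}\sigma_i\xi_i\Big|^2\Big), \tag{6}
$$

where $|\cdot|$ is the Euclidean norm. This is the case $\nu=\mu$, $\lambda=0$ of the model below.

The weight (6) is even in $\sigma$, so the magnetization cannot concentrate at any nonzero point. A proof based on concentration must first break this symmetry. Ours works with the unperturbed measure.

## 4. The Model

Fix $M\ge1$, $\mu,\nu\ge0$ and $\lambda\in\mathbb R^M$. Let the pattern entries $\xi_i^{(k)}$, for $i\ge1$ and $k\le M$, be i.i.d. with finite second moment and independent of the couplings. Write $\xi_i=(\xi_i^{(k)})_{k\le M}$. The vector of Mattis magnetizations and the Hamiltonian of [5] are

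$$
m_N(\sigma)=\frac1N\sum_{i\le N}\sigma_i\xi_i,\qquad
H_N(\sigma)=\sqrt\mu\,H_N^{SK}(\sigma)-\frac{N\nu}2|m_N(\sigma)|^2-N\lambda\cdot m_N(\sigma). \tag{7}
$$

We write $\langle\cdot\rangle_N$ for the Boltzmann–Gibbs average associated with $H_N$, and

$$
p_N=\frac1N\log\sum_\sigma e^{-H_N(\sigma)},\qquad \bar p_N=\mathbb E\,p_N. \tag{8}
$$

For $y\in\mathbb R^M$, the SK pressure with fields $h_i=y\cdot\xi_i$ and its limit are

$$
f_N(y)=\frac1N\log\sum_\sigma e^{-\sqrt\mu H_N^{SK}(\sigma)+Ny\cdot m_N(\sigma)},\qquad
f(y)=\inf_\chi\mathbb E\,\mathcal P(\chi;\sqrt\mu,y\cdot\xi_1). \tag{9}
$$

Finally, set $C=\mathbb E|\xi_1|$ and note that for every $\sigma$

$$
|m_N(\sigma)|\le C_N:=\frac1N\sum_{i\le N}|\xi_i|. \tag{10}
$$

**Lemma 1.** *The function $f$ is convex and $C$-Lipschitz. On an event of probability one, $C_N\to C$ and $f_N(y)\to f(y)$ for all $y\in\mathbb R^M$.*

**Proof.** Each $f_N$ is convex by Hölder's inequality and $C_N$-Lipschitz by (10). Since $f=\lim\mathbb Ef_N$ by Theorem 1, the first claim follows. By the law of large numbers and Theorem 1, almost surely $C_N\to C$ and $f_N(y)\to f(y)$ for all $y\in\mathbb Q^M$. The Lipschitz bounds extend the convergence to all $y$. $\square$

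We can now state Theorem 2 of [5], under our weaker moment assumption.

**Theorem 2** (Variational solution). *If $\mathbb E|\xi_1|^2<\infty$, then*

$$
\lim_{N\to\infty}\bar p_N=\sup_{x\in\mathbb R^M}\varphi(x),\qquad
\varphi(x):=-\frac{\nu|x|^2}2+f(\lambda+\nu x), \tag{11}
$$

*and $p_N$ converges almost surely to the same limit. The supremum is attained in the ball $\{|x|\le C\}$, so it can be restricted to $[-C,C]^M$. If $\nu>0$ and $x$ is any maximizer, then $|x|\le C$, the function $f$ is differentiable at $\lambda+\nu x$, and the consistency equations hold:*

$$
x_k=(\partial_kf)(\lambda+\nu x),\qquad k\le M. \tag{12}
$$

**Proof of Theorem 2.** For any $x\in\mathbb R^M$, expanding the square gives

$$
-H_N-\frac{N\nu}2|m_N-x|^2=-\sqrt\mu\,H_N^{SK}+N(\lambda+\nu x)\cdot m_N-\frac{N\nu}2|x|^2 .
$$

Exponentiating and summing over $\sigma$, we obtain the sum rule

$$
p_N=-\frac{\nu|x|^2}2+f_N(\lambda+\nu x)+\Delta_N(x),\qquad
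\Delta_N(x):=-\frac1N\log\Big\langle e^{-\frac{N\nu}2|m_N-x|^2}\Big\rangle_N\ge0. \tag{13}
$$

Fix a realization of the disorder in the event of Lemma 1. Then $p_N-\Delta_N(x)\to\varphi(x)$ for every $x$.

*Lower bound.* Since $\Delta_N\ge0$, we have $\liminf p_N\ge\sup\varphi$.

*Upper bound.* Let $\rho_N$ be the law of $m_N$ under $\langle\cdot\rangle_N$. The sequence $C_N$ is bounded, so by (10) these laws are all carried by one compact ball. Choose a subsequence along which $p_N$ tends to its upper limit and $\rho_N$ converges weakly to a probability measure $\rho$.

Let $x^*$ be any point in the support of $\rho$, and let $B_\epsilon$ be the open ball of radius $\epsilon$ around it. Restricting the average in (13) to $m_N\in B_\epsilon$ gives

$$
0\le\Delta_N(x^*)\le\frac{\nu\epsilon^2}2-\frac1N\log\rho_N(B_\epsilon). \tag{14}
$$

Along the subsequence, $\liminf\rho_N(B_\epsilon)\ge\rho(B_\epsilon)>0$, so the last term tends to zero. As $\epsilon$ is arbitrary, $\Delta_N(x^*)\to0$ along the subsequence. Hence

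$$
\limsup_{N\to\infty}p_N=\varphi(x^*)\le\sup\varphi. \tag{15}
$$

The subsequence and $x^*$ depend on the realization, but $\sup\varphi$ does not. The two bounds therefore show that $p_N\to\sup\varphi$ almost surely and that the supremum is attained.

*Expectations.* By (10),

$$
0\le p_N-f_N(\lambda)\le\frac\nu2\,C_N^2 .
$$

Since $\mathbb E(C_N-C)^2\le\mathbb E|\xi_1|^2/N$, the sequence $C_N$ converges in $L^2$, and so $C_N^2$ is uniformly integrable. Thus $\bar p_N-\mathbb Ef_N(\lambda)\to\sup\varphi-f(\lambda)$. Theorem 1 gives $\mathbb Ef_N(\lambda)\to f(\lambda)$, and (11) follows.

*Maximizers.* If $\nu=0$, then $\varphi$ is constant and $x=0$ is a maximizer. Let $\nu>0$, let $x$ be a maximizer, and put

$$
y=\lambda+\nu x,\qquad r(u)=f(y+u)-f(y)-x\cdot u .
$$

The inequality $\varphi(x+u/\nu)\le\varphi(x)$ reads $r(u)\le|u|^2/(2\nu)$. By convexity, $r(u)\ge-r(-u)\ge-|u|^2/(2\nu)$. So $f$ is differentiable at $y$ with gradient $x$, which is (12). Since $f$ is $C$-Lipschitz, $|x|\le C$. $\square$

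**Remark 1.** In terms of derivatives in $x$, (12) reads $\nu x_k=\partial_{x_k}[f(\lambda+\nu x)]$, which also holds trivially for $\nu=0$. Equation (39) of [5] is printed without the factor $\nu$. Its derivative should be read as taken with respect to the field, as in ([6], Equation (12)).

**Remark 2.** For $\nu>0$, the moment assumption in (11) is optimal. Jensen's inequality for the uniform measure on the spins gives

$$
p_N\ge\log2+\frac1N\sqrt{\frac\mu{2N}}\sum_{i\le N}z_{ii}+\frac\nu{2N^2}\sum_{i\le N}|\xi_i|^2 .
$$

Thus $\bar p_N=+\infty$ for every $N$ if the second moment is infinite.

Control of the magnetization, which is an ingredient of the proof in [5], now comes as a consequence.

**Corollary 1.** *Let $\Omega$ be the set of maximizers of $\varphi$. Then*

$$
\lim_{N\to\infty}\mathbb E\big\langle\operatorname{dist}(m_N,\Omega)^2\big\rangle_N=0. \tag{16}
$$

*In particular, if $\Omega=\{\bar x\}$, then $\mathbb E\langle m_N\rangle_N\to\bar x$.*

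**Proof.** Fix the disorder as above, and let $\rho$ be any subsequential weak limit of $\rho_N$. By (13) and (14), every $x^*$ in its support satisfies $\varphi(x^*)=\lim p_N=\sup\varphi$. So every such $\rho$ is carried by $\Omega$, and by compactness $\langle\operatorname{dist}(m_N,\Omega)^2\rangle_N\to0$. This quantity is at most $(C_N+C)^2$, which is uniformly integrable. $\square$

## 5. Conclusions and Perspectives

We have derived the variational solution of [5] from the Parisi formula through the identity (13) and the estimate (14). Jensen's inequality shows where the saving comes from:

$$
\Delta_N(x)\le\frac\nu2\big\langle|m_N-x|^2\big\rangle_N .
$$

Interpolation leads to a remainder like the right-hand side, which is small only if almost all the Gibbs mass is near $x$. For the left-hand side, any fixed positive fraction of the mass is enough.

The proof of Theorem 2 uses neither the form of the Parisi functional nor the Gaussian nature of the couplings. The almost sure formula therefore holds for any reference Hamiltonian that satisfies Lemma 1.

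The argument does rely on the convexity of the Hopfield term, and it does not give the large deviation principles of [9,11]. Being based on compactness, it also gives no rate of convergence and requires $M$ to stay fixed. A number of patterns proportional to $N$ calls for other methods; see [16] for recent work on the Hopfield model in that regime.
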